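# Finite Axiomatizability of Three-Valued Logics Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every two-valued matrix over a finite signature has a finite Hilbert calculus, while some three-valued matrices have none. We prove that no algorithm decides which three-valued matrices have one. The problem is $\Sigma^0_2$-hard already for monadic matrices with two designated values and a single connective, of unbounded arity. These matrices determine term-definable fragments of sOL, the structural companion of Cooper's Logic of Ordinary Discourse. We also exhibit a computable sequence of such fragments that all have finite single-conclusion calculi, although no algorithm finds them. By contrast, finite analytic multiple-conclusion calculi for all our fragments can be computed by known methods. The fragments do not contain negation.

## 1 Introduction

Finite truth tables do not always come with a finite Hilbert calculus. They do when there are two truth values, by a theorem of Rautenberg [15] (see also [8]). Bloom and Wójcicki asked whether the same holds for every finite matrix. Wroński [19] found a counterexample with six values, Urquhart [18] one with five, and Wroński [20] one with three. Pałasińska [14] showed that even the tautologies of a three-valued matrix may lack a finite axiomatization. This leaves the problem of determining which three-valued logics have a finite calculus, and of finding one when it exists.

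With multiple conclusions there is no such difficulty. Every finite matrix has a finite multiple-conclusion calculus [16], and for *monadic* matrices an analytic one can be computed from the tables [2, 6]. If the logic defines a suitable disjunction or implication, that calculus translates into a finite single-conclusion one [16].

Greati, Marcelino and Rivieccio [7] applied this method to Cooper's *Logic of Ordinary Discourse* OL [3] and to its structural companion sOL. The latter is determined by the tables in Figure 1, with $\mathbf u$ and $\mathbf t$ designated. They axiomatized several term-definable fragments by finding a disjunction or an implication inside each, and proposed such fragments for further study. One may hope that a longer list of criteria of this kind would cover every fragment that has a finite calculus.

$$
\begin{array}{c|ccc}\land&\mathbf u&\mathbf t&\mathbf f\\\hline \mathbf u&\mathbf u&\mathbf t&\mathbf f\\ \mathbf t&\mathbf t&\mathbf t&\mathbf f\\ \mathbf f&\mathbf f&\mathbf f&\mathbf f\end{array}\qquad
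\begin{array}{c|ccc}\lor&\mathbf u&\mathbf t&\mathbf f\\\hline \mathbf u&\mathbf u&\mathbf t&\mathbf f\\ \mathbf t&\mathbf t&\mathbf t&\mathbf t\\ \mathbf f&\mathbf f&\mathbf t&\mathbf f\end{array}\qquad
\begin{array}{c|ccc}\to&\mathbf u&\mathbf t&\mathbf f\\\hline \mathbf u&\mathbf u&\mathbf t&\mathbf f\\ \mathbf t&\mathbf u&\mathbf t&\mathbf f\\ \mathbf f&\mathbf u&\mathbf u&\mathbf u\end{array}\qquad
\begin{array}{c|c}&\neg\\\hline \mathbf u&\mathbf u\\ \mathbf t&\mathbf f\\ \mathbf f&\mathbf t\end{array}
$$

*Figure 1: Cooper's truth tables.*

We show that no effective list does. To each counter machine we associate one connective, definable in sOL, whose logic is finitely axiomatizable exactly when the machine halts on finitely many inputs (Theorem 10). Hence finite axiomatizability of three-valued matrices is neither recursively enumerable nor co-recursively enumerable (Theorem 11). Moreover, the guarantee that a finite calculus exists does not allow one to compute it (Theorem 12). By Rautenberg's theorem, three is the least number of values for which undecidability can occur. The arity cannot be bounded, since there are finitely many tables of each arity.

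The closest classical result is McKenzie's theorem that it is undecidable whether a finite algebra has a finite basis of identities [11] (see [9] for recent developments). It concerns equational logic, and its algebras grow with the machine they encode. Monadicity and equivalence are undecidable for finite *non-deterministic* matrices [4, 1], whereas both are decidable for the deterministic matrices considered here.

We borrow several ideas. Computations are recorded in formulas, as in [4]. Each valuation checks one cell of a counter, as each coordinate does in the algebraic simulations of Maróti [10] and Moore [13], which go back to McKenzie. Our completeness proof adapts the disjunction translation of Shoesmith and Smiley [16]. The link between finite calculi and computations of bounded length parallels the boundedness problem for Datalog [5].

Two obstacles are particular to our setting. First, three values cannot store the state of a machine, or even the sort of an argument. We therefore distribute this information over many valuations. Second, a completeness proof must handle all sets of premises, and most of them encode nothing. We arrange that every set of premises outside a narrow class makes a disjunction available, so that only that class needs analysis.

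After the preliminaries of Section 2, we define the connective in Section 3 and study its semantics in Section 4. Section 5 contains the axiomatizations and the main theorems. Section 6 lists questions that remain open.

## 2 Logical preliminaries

Let $O_3:=\{\mathbf f,\mathbf u,\mathbf t\}$. All matrices below have carrier $O_3$, finitely many connectives, and designated set $\{\mathbf u,\mathbf t\}$. A *valuation* is a homomorphism from the algebra of formulas to the algebra of the matrix. It *designates* a set of formulas if it sends none of them to $\mathbf f$. We write $\Gamma\vdash\varphi$ if every valuation that designates $\Gamma$ designates $\varphi$. A *theory* is a set closed under $\vdash$. A matrix is *monadic* if for any two distinct values some unary formula is designated at exactly one of them.

A *multiple-conclusion rule* is a pair $\Phi/\Psi$ of finite sets of formulas. It is *sound* if every valuation that designates $\Phi$ designates some member of $\Psi$. By a *rule* we mean a single-conclusion rule $\Phi/\varphi$, possibly without premises. Its *size* is its total number of symbols. A *calculus* is a set of rules, and closure under a rule always means closure under all its substitution instances. A calculus *axiomatizes* $\vdash$ if the sets closed under it are exactly the theories. The logic is *finitely axiomatizable* if some finite calculus axiomatizes it.

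A matrix whose operations are term-definable from Figure 1 determines a *term-definable fragment* of sOL. The following description of these operations is implicit in the quasi-primality theorem of [7]. We give a direct proof.

**Lemma 1.** *Every operation $g:O_3^n\to O_3$ with $n\ge1$ and $g(\mathbf u,\dots,\mathbf u)=\mathbf u$ is defined by a formula of sOL, computable from its table.*

*Proof.* Put $y\setminus x:=x\to(\neg x\to y)$. This equals $y$ if $x=\mathbf u$, and $\mathbf u$ otherwise. Hence $y\setminus(y\setminus x)$ equals $y$ if $x\ne\mathbf u$, and $\mathbf u$ otherwise. Also, $x\to x$ differs from $\mathbf u$ exactly when $x=\mathbf t$, and $\neg x\to\neg x$ exactly when $x=\mathbf f$. So for each value $a$ we can define "$y$ if $x=a$, and $\mathbf u$ otherwise".

Suppose $g(\bar a)\neq\mathbf u$. Then some $a_i\neq\mathbf u$, and one of $x_i,\neg x_i$ has value $g(\bar a)$ at $\bar a$. Applying the above construction once for each coordinate gives a formula with value $g(\bar a)$ at $\bar a$ and $\mathbf u$ elsewhere. Since $\mathbf u$ is neutral for $\land$, the conjunction of all these formulas and $x_1\setminus x_1$ defines $g$. ∎

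From now on we write $0:=\mathbf u$ and $1:=\mathbf t$, and call these values *bits*. Note that both bits are designated. Arithmetic on bits is modulo 2, and $[P]$ is $1$ if $P$ holds and $0$ otherwise. For tuples over $O_3$, we write $\bar a\sqsubseteq\bar b$ if $\bar a$ results from $\bar b$ by replacing some entries, possibly none, with $0$.

## 3 A connective for each counter machine

**Computations.** A deterministic *counter machine* $\mathcal M$ has counters $1,\dots,d$, with $d\geq1$, and finitely many states, including an initial and a halting state. No transition leaves the halting state. Every other state $q$ is the source either of one transition $(q,\mathsf{inc}_k,q')$ or of two transitions $(q,\mathsf{zero}_k,q')$ and $(q,\mathsf{dec}_k,q'')$. The last two require counter $k$ to be zero and positive, respectively.

Let $W(\mathcal M)$ be the set of $n$ such that $\mathcal M$ halts when started with $n$ in counter 1 and the other counters at zero. From an index of a recursively enumerable set $W$ one can compute a machine with $W(\mathcal M)=W$ [12].

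Fix $\mathcal M$, with initial state $q_{\rm in}$. Add four states and the transitions
$$(q_0,\mathsf{edge},q_1),\quad(q_1,\mathsf{edge},q_2),\quad(q_2,\mathsf{edge},q_3),\quad(q_3,\mathsf{inc}_1,q_1),\quad(q_1,\mathsf{even},q_{\rm in}),$$
where $\mathsf{edge}$ and $\mathsf{even}$ neither test nor change the counters. Let $Q$ be the enlarged set of states. A *computation* is a finite sequence of transitions executable from $q_0$ with all counters at zero. It is *successful* if it ends in the halting state.

There is exactly one successful computation for each $n\in W(\mathcal M)$, and there are no others. The one for $n$ has $2n+1$ transitions labelled $\mathsf{edge}$, all preceding its only $\mathsf{even}$ transition.

**Modes and sorts.** Each valuation will check one aspect of a formula, called its mode. Let
$$\mathrm{Reg}:=\{\mathsf{par}\}\cup\{k^+,k^-:1\le k\le d\}.$$
The *special modes* are the elements of the disjoint union of $Q$, $\mathrm{Reg}$, and four three-element sets $K_{\sf anc},K_{\sf ver},K_{\sf con},K_{\sf ex}$. If there are $N$ of them, put $m:=2^{N+1}+1$ and identify them with $2,4,\dots,2^N\in\mathbb Z_m$. Then no two special modes are adjacent in the cycle $\mathbb Z_m$, and distinct pairs of special modes have distinct cyclic distances. A *mode* is an element of $\mathbb Z_m$ or an extra symbol $*$.

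The *sorts* are listed below, each with two sets of modes. The last four names stand for anchor, vertex, configuration and exit.

| sort $\sigma$ | core $C(\sigma)$ | range $R(\sigma)$ |
|---|---|---|
| $\rho_i$, for $i\in\mathbb Z_m$ | $\{i,i+1\}$, together with $*$ if $i\in\{0,2\}$ | $C(\rho_i)$ |
| $\sf anc$ | $K_{\sf anc}$ | $K_{\sf anc}$ |
| $\sf ver$ | $K_{\sf ver}$ | $K_{\sf ver}\cup\mathrm{Reg}$ |
| $\sf con$ | $K_{\sf con}$ | $K_{\sf con}\cup Q\cup\mathrm{Reg}$ |
| $\sf ex$ | $K_{\sf ex}$ | $K_{\sf ex}$ |

By inspection,
$$C(\sigma)\cap\mathbb Z_m\subseteq R(\tau)\quad\text{only if}\quad\sigma=\tau.\tag{1}$$
A value *fits $\sigma$ in mode $j$* if it is $0$, or if it is $1$ and $j\in R(\sigma)$. We call the $\rho_i$, $\sf anc$ and $\sf ver$ the *variable sorts*.

**Commands and keys.** The connective will perform one of the following *commands*:

- $\sf base$;
- a transition of the enlarged machine;
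- $\sf accept$;
- an *alarm*, namely $\mathsf{clash}(\sigma,\tau)$ for distinct variable sorts $\sigma,\tau$, or $\mathsf{nest}(\sigma)$ for a variable sort $\sigma$, or $\mathsf{loop}(j_0)$ for $j_0\in\mathrm{Reg}$.

The alarms and $\sf accept$ are called *exits*. Choose $B$ large enough to identify the commands with distinct strings $o=(o_0,\dots,o_B)$ of the integers 0 and 1, so that always $o_0=0$ and $\sf base$ is the zero string.

A *key* is a tuple consisting of blocks $0,\dots,B$, each indexed by $\mathbb Z_m$, and one further entry, its *anchor*. Its *seed* consists of block 0 and the anchor. Given a seed $\bar w=((w_i)_{i\in\mathbb Z_m},w_{\sf anc})$ and a command $o$, let $\bar w^o$ be the key with $w_{i-o_e}$ at position $i$ of block $e$, and with anchor $w_{\sf anc}$.

For a mode $j$, let $\kappa_j$ be the seed with $w_i=[j\in C(\rho_i)]$ and $w_{\sf anc}=[j\in K_{\sf anc}]$. Its block has ones exactly at $j-1,j$ if $j\in\mathbb Z_m$, and at $0,2$ if $j=*$. The key $\kappa_j^o$ is called *complete, of type $(j,o)$*. Each of its blocks has exactly two ones, and the blocks determine the type. Thus complete keys are pairwise $\sqsubseteq$-incomparable. A key is *partial* if it lies strictly below a complete key.

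An alarm must inspect other applications of the connective, and it has too few arguments to receive all of theirs. It receives only their keys and values. Call a pair $(\mathbf z,s)$, consisting of a key and a value, *plausible* if $\mathbf z$ is partial, or if $\mathbf z$ has type $(j,o)$ and one of the following holds:

- $o=\sf base$ and $s$ fits $\sf con$ in mode $j$;
- $o$ is a transition and $j\ne*$;
- $o$ is an exit and $s$ fits $\sf ex$ in mode $j$.

**The truth table.** The connective $h=h_{\mathcal M}$ has arguments
$$(\mathbf z;\ x,y,a,b,c;\ p_1,p_2;\ \mathbf z_1,s_1,\mathbf z_2,s_2,r),$$
where $\mathbf z,\mathbf z_1,\mathbf z_2$ are keys. We call $\mathbf z$ the *main key*, and all arguments outside it *side arguments*. Each position has a variable sort. In the main key, position $i$ of each block has sort $\rho_i$ and the anchor has sort $\sf anc$. All side positions have sort $\sf ver$.

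**Definition 1.** The value of $h$ is given by the first applicable clause.

1. If $p_1=p_2=\mathbf f$, or $s_1=\mathbf f$, or $s_2=\mathbf f$, or $\mathbf z$ is neither complete nor partial, the value is $\mathbf f$.
2. If $\mathbf z$ is partial, the value is $0$.
3. If $\mathbf z$ has type $(j,o)$, the value is the output of $o$ when the conditions of $o$ hold, and $\mathbf f$ otherwise.

The conditions and outputs are as follows. Unless another mode is named, "fits" refers to mode $j$.

*Base.* All side arguments fit $\sf ver$. Moreover, $xy=0$ if $j=\sf par$, and $ab=0$ if $j\in\mathrm{Reg}\setminus\{\mathsf{par}\}$. The output is $[j\in K_{\sf con}\cup\{q_0,1^-,\dots,d^-\}]$.

*Transition $(q,\mathit{act},q')$.* We require that $j\neq*$, that $c$ fits $\sf con$, that all other side arguments fit $\sf ver$, and that $xy=0$ if $j=\sf par$. The table gives further conditions and the output. In all unlisted cases there is no further condition and the output is $c$.

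| mode $j$ | $\mathit{act}$ | further condition | output |
|---|---|---|---|
| $j\in Q$ | any | $c=0$ if $j\neq q$ | $[j=q']$ |
| $\sf par$ | $\sf edge$ | none | $c+x+y$ |
| $\sf par$ | $\sf even$ | $c=0$ | $c$ |
| $k^+$ | $\mathsf{inc}_k$ | $ca=0$ | $c+a$ |
| $k^-$ | $\mathsf{inc}_k$ | none | $c+a$ |
| $k^+$ | $\mathsf{dec}_k$ | none | $c+a$ |
| $k^-$ | $\mathsf{dec}_k$ | $ca=0$ | $c+a$ |
| $k^+$ | $\mathsf{zero}_k$ | $c=0$ | $c$ |

*Exits.* The output is always $[j\in K_{\sf ex}]$. The conditions are these.

- $\sf accept$: all side arguments other than $c,p_1,p_2$ fit $\sf ver$. If $j\ne*$, then $c$ fits $\sf con$. If $j$ is a non-halting state, then $c=0$.
- $\mathsf{clash}(\sigma,\tau)$: both $(\mathbf z_1,s_1)$ and $(\mathbf z_2,s_2)$ are plausible. If $\mathbf z_1$ has type $(j',\mathsf{base})$, then $r$ fits $\sigma$ in mode $j'$. If $\mathbf z_2$ has type $(j'',\mathsf{base})$, then $r$ fits $\tau$ in mode $j''$.
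- $\mathsf{nest}(\sigma)$: $(\mathbf z_1,s_1)$ is plausible. If $\mathbf z_1$ has type $(j',\mathsf{base})$, then $r$ fits $\sigma$ in mode $j'$ and $(\mathbf z_2,r)$ is plausible.
- $\mathsf{loop}(j_0)$: $(\mathbf z_1,s_1)$ is plausible. If $\mathbf z_1$ has type $(j',\mathsf{base})$, then $r$ fits $\sf ver$ in mode $j'$, and $r=0$ in case $j'=j_0$.

The table of $h$ is computable from $\mathcal M$. In what follows, $\vdash$ is the logic of the matrix whose only connective is $h$. Put $\nu p:=h(p,\dots,p)$.

**Lemma 2.**

1. *The matrix is monadic, with separators $p$ and $\nu p$, and $\vdash$ is a term-definable fragment of sOL.*
2. *If $h(\bar a)\ne\mathbf f$, then the main key of $\bar a$ and the value $h(\bar a)$ form a plausible pair. If this key has type $(j,\mathsf{base})$, then every entry of $\bar a$ fits the sort of its position in mode $j$.*
3. *If $\bar a\sqsubseteq\bar b$ and $h(\bar b)\ne\mathbf f$, then $h(\bar a)\neq\mathbf f$.*

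*Proof.* 1. The all-zero key is partial, and the other two constant keys are neither complete nor partial. So $\nu\mathbf u=\mathbf u$ and $\nu\mathbf t=\nu\mathbf f=\mathbf f$. Now apply Lemma 1.

2. This is read off from Definition 1.

3. Clause 1 does not apply to $\bar a$. If the main keys of $\bar a$ and $\bar b$ differ, the former is partial and $h(\bar a)=0$. Otherwise we must check that the conditions survive replacing entries by $0$. This is clear for fitting, for equations such as $ca=0$, and for plausibility. For the implications in the alarms, note that lowering a complete or partial key yields a complete key only if nothing was changed. ∎

## 4 Semantics of clean sets

A formula is *flat* if it is $h$ applied to variables. We use $x,y,a,b,c,\dots$ also for the formulas occupying the corresponding positions. A *chain of height 1* is a flat formula. A *chain of height $i+1$* has a chain of height $i$ in position $c$ and variables elsewhere.

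**Definition 2.** A set $\Gamma$ is *clean* if:

- it consists of variables and flat formulas;
- no variable occurs in $\Gamma$ in positions of two different sorts;
- in each flat member, $x\ne y$ and $a\ne b$.

Its *graph* $G(\Gamma)$ has as edges the pairs $\{x,y\}$ of its flat members.

**Lemma 3.** *If $\Gamma$ is clean and $\Gamma\vdash\varphi$, then $\Delta\vdash\varphi$ for some finite $\Delta\subseteq\Gamma$ such that the size of $\Delta/\varphi$ is bounded in terms of $h$ and the size of $\varphi$.*

*Proof.* Let $X$ be the set of variables of $\varphi$. The *trace* of a flat formula is its tuple of arguments with the variables outside $X$ replaced by $0$. Let $\Delta$ consist of $\Gamma\cap X$ and one member of $\Gamma$ for each trace that occurs in $\Gamma$. There are at most $(|X|+1)^{\operatorname{arity}(h)}$ traces.

Suppose $v$ designates $\Delta$. Let $v'$ agree with $v$ on $X$ and be $0$ on all other variables. By Lemma 2(3), $v'$ designates $\Gamma$. Hence $v(\varphi)=v'(\varphi)\ne\mathbf f$. ∎

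Fix a clean set $\Gamma$. A variable occurring in a flat member takes the sort of its position. All other variables are *unsorted*.

For each mode $j$, let $v_j$ give the value $[j\in C(\sigma)]$ to variables of sort $\sigma$, and $1$ to unsorted variables. For $j\in\mathrm{Reg}$ and a set $S$ of variables of sort $\sf ver$, obtain $v_{j,S}$ from $v_j$ by changing the values on $S$ to $1$. The *test valuations* are:

- all $v_j$;
- all $v_{j,S}$ with $|S|=1$;
- all $v_{\mathsf{par},S}$ such that $S$ contains no edge of $G(\Gamma)$.

By the clause for $\sf base$, every test valuation designates $\Gamma$.

A formula $\varphi$ is *regular* if $v_j(\varphi)\ne\mathbf f$ for all $j\in\mathbb Z_m$; mode $*$ is not included here. In that case put $\|\varphi\|:=\{j\in\mathbb Z_m:v_j(\varphi)=1\}$.

An *$o$-key* is a key of variables with a variable of sort $\rho_{i-o_e}$ at position $i$ of block $e$, and an anchor of sort $\sf anc$. Under $v_j$ and $v_{j,S}$ it has type $(j,o)$. An *$o$-formula* is a compound formula whose main key is an $o$-key. We give a regular $o$-formula the sort $\sf ex$ if $o$ is an exit, and the sort $\sf con$ otherwise. Thus only variables have variable sorts.

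The next lemma says that neither keys nor sorts can be imitated by other formulas.

**Lemma 4.**

1. *Every regular formula $\varphi$ is an unsorted variable, or has a sort $\sigma$ with $C(\sigma)\cap\mathbb Z_m\subseteq\|\varphi\|\subseteq R(\sigma)$.*
2. *If $v_j(\varphi)$ fits $\sigma$ in mode $j$ for all $j\in\mathbb Z_m$, then $\varphi$ has sort $\sigma$.*
3. *A key of formulas that is complete or partial under every $v_j$, $j\in\mathbb Z_m$, is an $o$-key for some command $o$.*

*Proof.* We first prove items 2 and 3 assuming item 1 for the formulas involved. Item 2 then follows from (1), because an unsorted variable has $\|\varphi\|=\mathbb Z_m$.

For item 3, every entry $\varphi$ of the key is regular. The set $\|\varphi\|$ has at least two elements, and exactly two only if $\varphi$ is a variable of some sort $\rho_i$. A block has $m$ entries, and it shows at most two ones under each of the $m$ valuations. By counting, all its entries are variables of sorts $\rho_i$, and it always shows exactly two ones. Therefore, under $v_j$, the blocks are those of a complete key, say of type $(\delta(j),o(j))$, and the anchor can be $1$ only if $\delta(j)\in K_{\sf anc}$.

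If $n_i$ entries of a block have sort $\rho_i$, then $n_{j-1}+n_j=2$ for all $j$. Since $m$ is odd, every $n_i$ is 1. Let $\pi_e(i)$ be the position in block $e$ of the entry of sort $\rho_i$. Each $\pi_e$ is a permutation of $\mathbb Z_m$.

The pairs $\{\pi_0(j-1),\pi_0(j)\}$ form a Hamiltonian cycle in the graph obtained from the cycle $\mathbb Z_m$ by adding the chord $\{0,2\}$. Both edges at the vertex 1 must be used, so the chord is not used. Hence $\delta$ never takes the value $*$, and it is a rotation or reflection of $\mathbb Z_m$.

The anchor $\alpha$ satisfies $\delta(\|\alpha\|)\subseteq K_{\sf anc}$, so $\|\alpha\|$ has no adjacent elements. By item 1, $\alpha$ has a sort whose core is a triple $K$ of special modes. Since distances determine pairs of special modes, $\delta$ fixes each two-element subset of $K$, and hence each point of $K$. Therefore $\delta$ is the identity, $K=K_{\sf anc}$, and $\alpha$ has sort $\sf anc$.

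For every block $e$ we now have
$$\{\pi_e(j-1),\pi_e(j)\}=\{j-1+o_e(j),\ j+o_e(j)\}.$$
These pairs are distinct for distinct $j$, so $j\mapsto j+o_e(j)$ is injective. Thus $o_e(j)=1$ forces $o_e(j+1)=1$, and $o_e(j)$ is a constant $o_e$. Intersecting consecutive pairs gives $\pi_e(j)=j+o_e$. This proves item 3.

Finally we prove item 1 by induction. It holds for variables. A regular compound formula is an $o$-formula, by item 3 for its arguments. If $o$ is $\sf base$ or an exit, the inclusions follow from the specified output. If $o$ is a transition, then $c$ has sort $\sf con$ by item 2. The output equals $c$ in all modes of $\mathbb Z_m$ outside $Q\cup\mathrm{Reg}$, so the inclusions follow again. ∎

**Proposition 5.** *Let $\Gamma$ be clean, and let $\varphi$ be a compound formula with $\Gamma\vdash\varphi$.*

1. *If $\varphi$ is flat, then each argument has the sort of its position, $\{x,y\}$ is an edge of $G(\Gamma)$, and $a\neq b$.*
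2. *If $\varphi$ is not flat, then $G(\Gamma)$ is not bipartite, and $\Gamma$ entails a chain of height $t+2$, where $t$ is the length of some successful computation.*

*Proof.* All test valuations designate $\varphi$. So it is regular, and it is an $o$-formula by Lemma 4. The command $o$ is not a transition, for then $v_*(\varphi)=\mathbf f$.

*Case 1: $o=\sf base$.* By Lemma 4(2), all side arguments are variables of sort $\sf ver$, so $\varphi$ is flat. If $\{x,y\}$ were not an edge, the test valuation $v_{\mathsf{par},\{x,y\}}$ would send $\varphi$ to $\mathbf f$. If $a=b$, then $v_{1^+,\{a\}}$ would do so. This gives the conclusion of item 1. In the remaining cases we show that $\varphi$ is not flat and that the conclusion of item 2 holds.

*Case 2: $o=\sf accept$.* By Lemma 4(2), the argument $c$ has sort $\sf con$, so $\varphi$ is not flat. Applying the lemma repeatedly, we obtain formulas $\varphi_0,\dots,\varphi_t=c$ with the following properties. The formula $\varphi_0$ is a flat $\sf base$-formula. For $i\ge1$, $\varphi_i$ is a $\theta_i$-formula for some transition $\theta_i$, with $\varphi_{i-1}$ in position $c$ and variables of sort $\sf ver$ in the other side positions.

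Under each test valuation other than $v_*$, the requirement that $c$ fit $\sf con$ shows successively that $\varphi_t,\dots,\varphi_0$ are designated. So all their conditions hold under these valuations.

We claim that $\theta_1,\dots,\theta_i$ is a computation, and that there are sets $X_k$ of variables of sort $\sf ver$, with $|X_k|$ the current value of counter $k$, such that
$$v_q(\varphi_i)=[q\text{ is the current state}],\qquad v_{k^+,\{\xi\}}(\varphi_i)=[\xi\in X_k],\qquad v_{k^-,\{\xi\}}(\varphi_i)=[\xi\notin X_k]$$
for all $q\in Q$ and all $\xi$ of sort $\sf ver$. For $i=0$, take all $X_k$ empty. For the inductive step, the condition in the mode of the current state forces that state to be the source of the next transition. Furthermore:

- For $\mathsf{inc}_k$, the condition under $v_{k^+,\{a\}}$ gives $a\notin X_k$. The outputs correspond to $X_k\cup\{a\}$.
- For $\mathsf{dec}_k$, the condition under $v_{k^-,\{a\}}$ gives $a\in X_k$. The outputs correspond to $X_k\setminus\{a\}$.
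- For $\mathsf{zero}_k$, the conditions under all $v_{k^+,\{\xi\}}$ give $X_k=\varnothing$.

All other sets are unchanged, which proves the claim. The condition of $\sf accept$ in the state modes shows that the computation is successful.

Consider the pairs $\{x,y\}$ used at the $\sf edge$ transitions, counted with multiplicity. Their number is odd, and they are edges of $G(\Gamma)$ by the argument of Case 1. The value $v_{\mathsf{par},\{\xi\}}(\varphi_i)$ is the parity of the number of pairs used so far that contain $\xi$. By the condition of $\sf even$, every vertex lies in an even number of the pairs. If $G(\Gamma)$ were bipartite, summing over one side would show that the number of pairs is even. So $G(\Gamma)$ is not bipartite.

All arguments of $\varphi$ except $c,p_1,p_2$ are variables. Replace $p_1$ and $p_2$ by the variable $s_1$. This gives a chain $\varphi'$ of height $t+2$. Under any valuation designating $\varphi$ we have $s_1\neq\mathbf f$, and any fitting condition imposed on $p_1,p_2$ is also imposed on $s_1$. Hence $\varphi\vdash\varphi'$.

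*Case 3: $o$ is an alarm.* We show that $s_1$ or $s_2$ has sort $\sf ex$. Then $\varphi$ is not flat. Since $\varphi$ entails both $s_1$ and $s_2$, induction on size then reduces this case to Case 2.

We first make an observation. Suppose a key $\mathbf z'$ of formulas and a formula $s$ form a plausible pair under every $v_j$, including $v_*$. By Lemma 4(3), $\mathbf z'$ is an $o'$-key, and $v_*$ shows that $o'$ is not a transition. By Lemma 4(2), either $s$ has sort $\sf ex$, or $o'=\sf base$ and $s$ has sort $\sf con$.

Assume now that neither $s_1$ nor $s_2$ has sort $\sf ex$. By the observation, $\mathbf z_1$ is a $\sf base$-key.

- If $o=\mathsf{clash}(\sigma,\tau)$, then $\mathbf z_2$ is a $\sf base$-key too. By Lemma 4(2), $r$ has both sorts $\sigma$ and $\tau$.
- If $o=\mathsf{nest}(\sigma)$, then $r$ has the variable sort $\sigma$. But $(\mathbf z_2,r)$ is plausible under every $v_j$, so $r$ has sort $\sf con$ or $\sf ex$.
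- If $o=\mathsf{loop}(j_0)$, then $r$ is a variable of sort $\sf ver$, and $v_{j_0,\{r\}}(\varphi)=\mathbf f$.

Each case is a contradiction. ∎

Conversely, every successful computation for an input $n\geq1$ can be realized over a cycle.

**Proposition 6.** *If $1\le n\in W(\mathcal M)$, then there is a finite clean set $\Gamma_n$ whose graph is a cycle of length $2n+1$ and which entails a compound formula that is not flat.*

*Proof.* Take three disjoint collections of distinct variables: a seed $\bar w$, the vertices of a cycle of length $2n+1$, and a finite set $A$. Choose $|A|\ge2$ larger than every counter value in the successful computation for $n$.

For an edge $\{x,y\}$ of the cycle, distinct $a,b\in A$, a command $o$ and a formula $\chi$, let $\langle o;x,y,a,b;\chi\rangle$ be the formula with main key $\bar w^o$, the indicated $x,y,a,b$, with $\chi$ in position $c$, and with $a$ in all remaining positions. Let $\Gamma_n$ consist of all formulas $\langle\mathsf{base};x,y,a,b;a\rangle$. It is clean and has the required graph.

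Let $\theta_1,\dots,\theta_t$ be the successful computation for $n$. Starting from any $\varphi_0\in\Gamma_n$, put $\varphi_i:=\langle\theta_i;x,y,a,b;\varphi_{i-1}\rangle$, with the following choices. The $\sf edge$ transitions use each edge of the cycle once. We maintain sets $X_k\subseteq A$, initially empty. For $\mathsf{inc}_k$ we choose $a\notin X_k$ and add it to $X_k$. For $\mathsf{dec}_k$ we choose $a\in X_k$ and remove it. All other choices are arbitrary, including those in $\varphi:=\langle\mathsf{accept};x,y,a,b;\varphi_t\rangle$.

Let $v$ be any valuation designating $\Gamma_n$. Then no member of $A$ has value $\mathbf f$, and $v(\bar w)\sqsubseteq\kappa_j$ for some mode $j$. If $v(\bar w)\neq\kappa_j$, the main key of $\varphi$ is partial and $v(\varphi)=0$.

So suppose $v(\bar w)=\kappa_j$. The conditions of $\sf base$ give three facts:

- All variables of the cycle and of $A$ fit $\sf ver$.
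- If $j=\sf par$, then $v(x)v(y)=0$ for every edge $\{x,y\}$.
- If $j$ is $k^+$ or $k^-$, at most one member of $A$ has value $1$.

If $j=*$, then $\sf accept$ ignores $c$, so $\varphi$ is designated. Otherwise, induction on $i$ gives
$$v(\varphi_i)=\begin{cases}[j\text{ is the current state}]&\text{if }j\in Q,\\ \sum(v(x)+v(y))\text{ over the }\mathsf{edge}\text{ transitions so far}&\text{if }j=\mathsf{par},\\ \sum_{\xi\in X_k}v(\xi)&\text{if }j=k^+,\\ 1+\sum_{\xi\in X_k}v(\xi)&\text{if }j=k^-,\\ [j\in K_{\sf con}]&\text{otherwise.}\end{cases}$$
Indeed, the conditions $ca=0$ hold by the choice of $a$ and the third fact. The condition of $\mathsf{zero}_k$ holds because $X_k$ is then empty. The condition of $\sf even$ holds because each vertex of the cycle has been counted twice. The last state is halting, so $\varphi$ is designated. Hence $\Gamma_n\vdash\varphi$. ∎

## 5 Hilbert-style axiomatizations

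### 5.1 Multiple-conclusion

By Lemma 2(1), the procedure of [2, 6] computes a finite $\{p,\nu p\}$-analytic multiple-conclusion calculus for our matrix, whatever $\mathcal M$ is. We need only the following simple form of that construction.

Take distinct variables $\bar\xi$, a tuple $\bar a$ of values, and a value $a'\neq h(\bar a)$. Form the *table rule* $\Phi/\Psi$ by treating each pair $(\xi_i,a_i)$, and the pair $(h(\bar\xi),a')$, as follows:

- for $(\alpha,\mathbf f)$, put $\alpha$ in $\Psi$;
- for $(\alpha,\mathbf t)$, put $\alpha$ in $\Phi$ and $\nu\alpha$ in $\Psi$;
- for $(\alpha,\mathbf u)$, put $\alpha$ and $\nu\alpha$ in $\Phi$.

**Lemma 7.** *The table rules are sound. Let $I$ be a set of formulas such that no instance $\Phi/\Psi$ of a table rule has $\Phi\cap I=\varnothing$ and $\Psi\subseteq I$. Then some valuation takes the value $\mathbf f$ exactly on $I$.*

*Proof.* A valuation refuting a table rule would give $\bar\xi$ the values $\bar a$ and $h(\bar\xi)$ the value $a'$, which is impossible.

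Given $I$, put $v(\alpha)=\mathbf f$ if $\alpha\in I$. For $\alpha\notin I$, put $v(\alpha)=\mathbf t$ if $\nu\alpha\in I$, and $v(\alpha)=\mathbf u$ otherwise. A failure of $v(h(\bar\alpha))=h(v(\bar\alpha))$ would give a forbidden instance of a table rule. ∎

### 5.2 Single-conclusion

We now show that every failure of cleanness provides a disjunction. A *guard* is a set of one of the following forms, in which all arguments are distinct variables except as stated.

- $\{F,F'\}$, where $F,F'$ are flat and share one variable $\xi$, in positions of different sorts $\sigma$ and $\tau$, respectively. Its alarm is $\mathsf{clash}(\sigma,\tau)$.
- $\{F\}$, where one position of $F$, of sort $\sigma$, holds a flat formula $F'$. Its alarm is $\mathsf{nest}(\sigma)$.
- $\{F\}$, where $F$ is flat with $x=y=\xi$, or with $a=b=\xi$. Its alarm is $\mathsf{loop}(\mathsf{par})$ or $\mathsf{loop}(1^+)$, respectively. Here we put $F':=F$.

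Up to renaming there are finitely many guards. A set that contains no substitution instance of a guard is clean.

**Lemma 8.** *For each guard $\Pi$ there is a formula $p_1\oplus p_2$, in the variables of $\Pi$ and two new variables $p_1,p_2$, with the following property. A valuation that designates $\Pi$ designates $p_1\oplus p_2$ if and only if it designates $p_1$ or $p_2$.*

*Proof.* Let $o$ be the alarm of $\Pi$, and let $\bar w$ be the seed of the main key of $F$. Apply $h$ to the following arguments:

- the main key is $\bar w^o$, and $p_1,p_2$ occupy their own positions;
- $\mathbf z_1,\mathbf z_2$ are the main keys of $F,F'$;
- $s_1$ is $F$, while $s_2$ is $F'$ for $\sf clash$ and $F$ otherwise;
- $r$ is $F'$ for $\sf nest$ and $\xi$ otherwise;
- $x,y,a,b,c$ are all $F$.

Let $v$ designate $\Pi$. Then $s_1,s_2$ are designated and $v(\bar w)\sqsubseteq\kappa_j$ for some $j$. So the main key is partial or of type $(j,o)$.

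The conditions of $o$ hold by Lemma 2(2). For $\sf nest$, note that if $F'$ fits $\sigma$ then it is designated, so the lemma applies to $F'$ as well. For $\sf loop$, use also the condition $xy=0$ or $ab=0$ of $\sf base$. Thus the value is $\mathbf f$ exactly when $v(p_1)=v(p_2)=\mathbf f$. ∎

**Lemma 9.** *There is a finite sound calculus $\mathsf R_0$ such that every set that is closed under $\mathsf R_0$ and contains an instance of a guard is a theory.*

*Proof.* For each guard $\Pi$, take the following rules in new variables $\alpha,\beta,\gamma$:
$$\frac{\alpha}{\alpha\oplus\beta}\qquad\frac{\alpha\oplus\alpha}{\alpha}\qquad\frac{\alpha\oplus\gamma}{(\alpha\oplus\beta)\oplus\gamma}\qquad\frac{\beta\oplus\gamma}{(\alpha\oplus\beta)\oplus\gamma}$$
$$\frac{(\alpha\oplus\beta)\oplus\gamma}{\alpha\oplus(\beta\oplus\gamma)}\qquad\frac{\alpha\oplus(\beta\oplus\gamma)}{\beta\oplus(\alpha\oplus\gamma)}\qquad\frac{\alpha\oplus(\alpha\oplus\gamma)}{\alpha\oplus\gamma}.$$
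For each table rule $\Phi/\{\psi_1,\dots,\psi_l\}$, also written in new variables, take
$$\frac{\{\chi\oplus\gamma:\chi\in\Phi\}}{\psi_1\oplus(\cdots\oplus(\psi_l\oplus\gamma)\cdots)},\tag{2}$$
where the conclusion is $\gamma$ if $l=0$. Add $\Pi$ to the premises of all these rules. The resulting finite calculus $\mathsf R_0$ is sound by Lemmas 7 and 8.

Let $T$ be closed under $\mathsf R_0$ and contain an instance of $\Pi$. Instantiate the parameters of $\oplus$ accordingly. Define a preorder on formulas by
$$\alpha\preceq\beta\quad\text{iff}\quad\text{for all }\gamma,\ \ \alpha\oplus\gamma\in T\text{ implies }\beta\oplus\gamma\in T.$$
The set $T$ is upward closed. Indeed, if $\alpha\in T$ and $\alpha\preceq\beta$, then $\alpha\oplus\beta$, $\beta\oplus\beta$ and $\beta$ belong to $T$ in turn.

The formula $\alpha\oplus\beta$ is an upper bound of $\alpha$ and $\beta$, by the third and fourth rules. It is a least upper bound: if $\alpha,\beta\preceq\eta$ and $(\alpha\oplus\beta)\oplus\gamma\in T$, then $T$ contains in turn
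$$\alpha\oplus(\beta\oplus\gamma),\quad\eta\oplus(\beta\oplus\gamma),\quad\beta\oplus(\eta\oplus\gamma),\quad\eta\oplus(\eta\oplus\gamma),\quad\eta\oplus\gamma.$$

Call a downward closed set that is closed under $\oplus$ an *ideal*. Let $\varphi\notin T$. The ideal generated by $\varphi$ is disjoint from $T$. By Zorn's lemma, extend it to an ideal $I$ maximal with this property. For each $\chi\notin I$, maximality gives some $\eta\in I$ with $\chi\oplus\eta\in T$.

Suppose an instance $\Phi/\Psi$ of a table rule had $\Phi\cap I=\varnothing$ and $\Psi\subseteq I$. Taking joins, we find a single $\eta\in I$ with $\chi\oplus\eta\in T$ for all $\chi\in\Phi$. Then (2) yields a member of $T\cap I$, a contradiction. By Lemma 7, some valuation designates $T$ but not $\varphi$. ∎

**Theorem 10.** *The logic of $h_{\mathcal M}$ is finitely axiomatizable if and only if $W(\mathcal M)$ is finite. Moreover, if $1\le n\in W(\mathcal M)$, then every calculus axiomatizing it has a rule with more than $2n$ premises.*

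*Proof.* Suppose $W(\mathcal M)$ is finite. Then there are finitely many successful computations, so the chains in Proposition 5(2) have bounded size. Choose $\ell$ bounding the sizes of the rules that Lemma 3 supplies when the conclusion is a variable, a flat formula, or one of these chains. Let $\mathsf R$ consist of $\mathsf R_0$ and all sound rules of size at most $\ell$, up to renaming. This is a finite sound calculus.

Let $T$ be closed under $\mathsf R$. If $T$ contains an instance of a guard, it is a theory by Lemma 9. Otherwise $T$ is clean. Let $T\vdash\varphi$. If $\varphi$ is a variable or flat, then $\varphi\in T$ by Lemma 3 and the choice of $\ell$. If $\varphi$ were neither, $T$ would entail a chain as in Proposition 5(2). For the same reason that chain would belong to $T$, contradicting cleanness. So $T$ is a theory, and $\mathsf R$ axiomatizes the logic.

Now let $1\le n\in W(\mathcal M)$, and take $\Gamma_n$ from Proposition 6. Let $T_n$ be the set of variables and flat formulas entailed by $\Gamma_n$. It contains $\Gamma_n$, so by Proposition 6 it is not a theory. By Proposition 5(1), it is clean and has the same graph as $\Gamma_n$.

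Suppose $\Delta\subseteq T_n$, $|\Delta|\le2n$ and $\Delta\vdash\varphi$. Then $\Delta$ is clean, and $G(\Delta)$ omits an edge of the cycle, so it is bipartite. By Proposition 5(2), $\varphi$ is a variable or flat. Since also $\Gamma_n\vdash\varphi$, we get $\varphi\in T_n$.

Thus $T_n$ is closed under all sound rules with at most $2n$ premises, and no calculus of such rules axiomatizes the logic. If $W(\mathcal M)$ is infinite, this excludes every finite calculus. ∎

### 5.3 Undecidability

**Theorem 11.** *It is $\Sigma^0_2$-hard, and so undecidable, whether the logic of a three-valued matrix is finitely axiomatizable. This holds already for monadic term-definable fragments of sOL with a single connective, of unrestricted arity, given either by its table or by a defining formula.*

*Proof.* Whether a recursively enumerable set, given by an index, is finite is a $\Sigma^0_2$-complete problem [17]. From the index compute a machine $\mathcal M$, then the table of $h_{\mathcal M}$, and then a defining formula by Lemma 1. Apply Lemma 2(1) and Theorem 10. ∎

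**Remark 1.** A $\Sigma^0_2$-hard set is neither recursively enumerable nor co-recursively enumerable. So every effective list of decidable sufficient conditions for finite axiomatizability misses some finitely axiomatizable fragment of sOL. The same holds for sufficient conditions for non-finite axiomatizability.

**Theorem 12.** *There is a computable sequence of monadic one-connective term-definable fragments of sOL, all finitely axiomatizable, such that no algorithm produces from $i$ a finite single-conclusion calculus axiomatizing the $i$-th fragment.*

*Proof.* Compute $\mathcal M_i$ so that $n\in W(\mathcal M_i)$ if and only if the $i$-th Turing machine halts on empty input after exactly $n$ steps. Each $W(\mathcal M_i)$ has at most one element, so each associated logic is finitely axiomatizable.

Suppose we could compute a finite calculus for each of them. Let $\ell$ be the largest number of premises in the calculus for $i$. By Theorem 10, if the $i$-th Turing machine halts at all, it halts within $\ell$ steps. This would decide the halting problem. ∎

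## 6 Future work

The results above leave the following questions open.

1. Our fragments do not define negation, since $h$ has value $\mathbf f$ on every tuple over $\{\mathbf t,\mathbf f\}$. By [7], negation together with any of $\land,\lor,\to$ guarantees a finite calculus. Is finite axiomatizability decidable for the term-definable fragments that contain $\neg$? The same can be asked for the algebraizable fragments.

2. Finite axiomatizability of a finite matrix is a $\Sigma^0_3$ property: it says that some finite sound calculus derives every sound rule. Theorem 11 gives only $\Sigma^0_2$-hardness, so the exact degree for three values is not determined here.

3. Lemma 3 uses the fact that $\mathbf u$ is designated, and the test valuations assign $\mathbf u$ to variables. The proof therefore does not cover matrices with one designated value. Nor does it cover fragments of Cooper's non-structural logic OL, in which variables take only classical values.
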